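# A SHORT PROOF OF THE CORRECTED TAIL ASYMPTOTIC FOR DELTA-HEDGED QUADRATIC LOSSES WITH LAPLACE RISK FACTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Huang and Shahabuddin (2003) state an asymptotic formula for the tail of a quadratic form in a centered multivariate Laplace vector, assuming that the largest eigenvalue is positive. Their exponent is right, but the factor in front of it is not, so the statement is false as printed. We prove the corrected asymptotic equivalence under the same assumption, using one substitution and one application of dominated convergence. Repeated and negative eigenvalues need no separate treatment. As a consequence, their importance sampling estimator of the probability that the quadratic form exceeds $y$ has relative variance $O(y^{3/4})$.

## 1 INTRODUCTION

This paper concerns the probability that the quadratic approximation to the loss of a delta-hedged portfolio exceeds a high level, when the changes in the risk factors are multivariate Laplace. Huang and Shahabuddin (2003) designed an importance sampling method for this problem. Its analysis rests on their Theorem 5.1, a tail asymptotic obtained from a constrained maximization and a multidimensional Laplace formula. Huang and Shahabuddin (2004) later gave a general treatment of logarithmic asymptotics for finite-dimensional rare-event problems.

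Theorem 5.1 cannot be proved as printed, since it fails even for one risk factor (see Section 3.1). We prove the correct version. It has the same hypotheses and the same precision, namely a ratio tending to one, and it yields the logarithmic asymptotic on which the simulation method relies.

The correct formula can be assembled from earlier work. Zolotarev (1961) and Hoeffding (1964) found the tail behavior of weighted sums of chi-square variables. Arendarczyk and Dębicki (2011) found the tail of a product of independent variables with Weibull-like tails. Combining the two is the simplest earlier route that we know. Another route goes through the Gaussian chaos expansions of Hashorva, Korshunov and Piterbarg (2015). Our contribution is therefore the proof, which uses none of these results. We write the normalized probability as an integral whose integrand has an evident limit and an explicit integrable bound.

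The ingredients are classical. Separating the largest eigenvalue from the rest is the idea of Zolotarev and Hoeffding. Averaging over the rest by dominated convergence is familiar from the lemma of Breiman (1965), and the bound we use for this is Peetre's inequality. The substitution is the one behind the hyperbolic cosine integral for the Bessel function $K_\nu$ (see, e.g., Watson 1944).

## 2 THE PROBLEM

Let $B, Z_1,\ldots,Z_m$ be independent, with $B$ exponential of rate 1 and each $Z_i$ standard normal. After diagonalization, the random part of the delta-hedged quadratic loss is

$$Q = B\sum_{i=1}^m \lambda_i Z_i^2, \qquad \lambda_1\ge\cdots\ge\lambda_m .$$

The only assumption on the eigenvalues is $\lambda_1>0$. Let $k$ be the number of indices $i$ with $\lambda_i=\lambda_1$. We seek the behavior of $P(Q>y)$ as $y\to\infty$, with $m$ and the $\lambda_i$'s fixed. The notation $f\sim g$ means that $f/g\to1$. Empty sums are 0 and empty products are 1.

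## 3 PRELIMINARIES

### 3.1 The Published Formula

Theorem 5.1 of Huang and Shahabuddin (2003) asserts that

$$P(Q>y)\sim \sqrt{2\pi}\,y^{-1/4}e^{-\sqrt{2y/\lambda_1}}. \tag{1}$$

Take $m=1$. The characteristic function of $\sqrt B Z_1$ is $E(e^{-Bs^2/2})=1/(1+s^2/2)$, so its density is $e^{-\sqrt2|x|}/\sqrt2$. Hence

$$P(Q>y)=P\big(|\sqrt BZ_1|>\sqrt{y/\lambda_1}\big)=e^{-\sqrt{2y/\lambda_1}} \tag{2}$$

for all $y>0$, which contradicts (1). The maximization in their proof is correct. The error is in the prefactor of the Laplace formula applied after it.

### 3.2 Separating the Largest Eigenvalue

Put

$$a=\frac k2,\qquad r=\sqrt{\frac{y}{2\lambda_1}},\qquad G=\frac12\sum_{i\le k}Z_i^2,\qquad T=\frac12\sum_{i>k}\frac{\lambda_i}{\lambda_1}Z_i^2 .$$

Then $B$, $G$ and $T$ are independent, $G$ has density $x^{a-1}e^{-x}/\Gamma(a)$ on $(0,\infty)$, and

$$\{Q>y\}=\{B(G+T)>r^2\}. \tag{3}$$

Multiplying the joint density of $(Z_i)_{i>k}$ by $e^T$ replaces each factor $e^{-z_i^2/2}$ by $e^{-(1-\lambda_i/\lambda_1)z_i^2/2}$. This is still a Gaussian kernel, because $\lambda_i<\lambda_1$. Since $T$ is a polynomial in these variables,

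$$c:=E(e^T)=\prod_{i>k}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)^{-1/2}, \qquad E\big(e^T(1+|T|)^a\big)<\infty. \tag{4}$$

## 4 THE DOMINATED CONVERGENCE APPROACH

### 4.1 The Tail Asymptotic

**Theorem 4.1** *Let $\lambda_1\ge\cdots\ge\lambda_m$ be real numbers with $\lambda_1>0$, and let $k$ be the multiplicity of $\lambda_1$. Then, as $y\to\infty$,*

$$P(Q>y)\sim\frac{\sqrt\pi}{\Gamma(k/2)}\,\prod_{i>k}\Big(1-\frac{\lambda_i}{\lambda_1}\Big)^{-1/2}\Big(\frac{y}{2\lambda_1}\Big)^{(k-1)/4}e^{-\sqrt{2y/\lambda_1}}. \tag{5}$$

Two facts about the gamma tail will be used. Define $H(x)=e^xP(G>x)$ for real $x$.

**Lemma 4.2** *As $x\to\infty$, $H(x)\sim x^{a-1}/\Gamma(a)$. Moreover, there is a constant $K$, depending only on $a$, such that for all $r\ge1$ and all real $v$ and $t$,*

$$r^{1-a}H(re^v-t)\le K(1+|t|)^a e^{a|v|}.$$

**Proof.** (of Lemma 4.2) The first claim is l'Hôpital's rule applied to $P(G>x)/(x^{a-1}e^{-x})$. Since $H$ is also continuous and equals $e^x$ for $x\le0$, there is a constant $K_0$ with $H(x)\le K_0(1+|x|)^{a-1}$ on the whole line. For $x=re^v$, the triangle inequality and $r\ge1$ give

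$$\frac{1+x}{1+|t|}\le 1+|x-t|\le(1+x)(1+|t|), \qquad re^{-|v|}\le1+x\le2re^{|v|}.$$

So $(1+|x-t|)/r$ lies between $1/D$ and $D$, where $D=2(1+|t|)e^{|v|}$. As $a\ge1/2$, we have $|a-1|\le a$, and therefore $r^{1-a}H(x-t)\le K_0D^a$. ■

**Proof.** (of Theorem 4.1) Conditioning on $B$ and $T$ in (3),

$$P(Q>y)=E\int_0^\infty e^{T}H(r^2/b-T)\,e^{-b-r^2/b}\,db .$$

Substitute $b=re^{-v}$ with $v=u/\sqrt r$. Then $b+r^2/b=2r\cosh v$ and $|db|=\sqrt r\,e^{-v}du$, so

$$r^{1/2-a}e^{2r}P(Q>y)=E\int_{-\infty}^{\infty}e^T\cdot r^{1-a}H(re^v-T)\cdot e^{-v-2r(\cosh v-1)}\,du. \tag{6}$$

Fix $u$ and $T$, and let $r\to\infty$. Then $v\to0$, $(re^v-T)/r\to1$ and $2r(\cosh v-1)\to u^2$. By Lemma 4.2, the integrand tends to $e^Te^{-u^2}/\Gamma(a)$.

For $r\ge1$ we have $|v|\le|u|$ and $2r(\cosh v-1)\ge rv^2=u^2$. By Lemma 4.2 again, the integrand is at most

$$K\,e^T(1+|T|)^a\,e^{(a+1)|u|-u^2},$$

which is integrable in $(T,u)$ by (4). By dominated convergence, (6) tends to $c\sqrt\pi/\Gamma(a)$. This is (5). ■

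For $m=1$, formula (5) agrees with the exact value (2). In general, the ratio of the right side of (5) to that of (1) is a positive multiple of $y^{k/4}$. Thus (1) fails for every admissible choice of eigenvalues.

### 4.2 Comparison with Earlier Proofs

The product route has two stages. One first proves that $P(G+T>x)\sim c\,x^{a-1}e^{-x}/\Gamma(a)$. One then applies Lemma 2.1 of Arendarczyk and Dębicki (2011) to $B$ and $\max(G+T,0)$, which gives (5) with the same constant. The proof of that lemma cuts an integral into three ranges and integrates by parts. It then cuts the main term into three further ranges and invokes a saddle-point theorem. The extension by Hashorva and Weng (2014) likewise uses two rounds of splitting followed by a Laplace approximation.

The Gaussian chaos route writes $B$ as half the sum of two squared normals, so that $Q$ becomes a homogeneous quartic in $m+2$ normal variables. Theorem 2 of Hashorva, Korshunov and Piterbarg (2015) then calls for the manifold of maximizers on the sphere, a Hessian minor along it, and an integral over it.

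These theorems cover far more than the present problem. For $Q$ itself, identity (6) makes all of these steps unnecessary. The inequality $\cosh v\ge1+v^2/2$ controls the whole range of integration at once, and $T$ enters only through (4). No range is split and no error term is estimated.

## 5 APPLICATION TO VALUE-AT-RISK SIMULATION

Theorem 4.1 gives $-\ln P(Q>y)\sim\sqrt{2y/\lambda_1}=2r$. This is the hazard function asymptotic from which Huang and Shahabuddin (2003) build their change of measure, so their algorithm needs no alteration.

In our notation, they exponentially twist $V=B+G+T$, whose moment generating function is

$$M_V(\theta)=(1-\theta)^{-a-1}E(e^{\theta T}),\qquad 0\le\theta<1 .$$

Under the new measure the variables remain independent, $B$ is exponential with rate $1-\theta$, and $Z_i$ is centered normal with variance $(1-\theta\lambda_i/\lambda_1)^{-1}$. Write $\tilde E$ for expectation under this measure. The likelihood ratio is $l=M_V(\theta)e^{-\theta V}$, and $I(Q>y)\,l$ is an unbiased estimator of $P(Q>y)$.

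Their parameter $\theta_y^*$ solves $M_V'(\theta)/M_V(\theta)=2r$. The function $\ln M_V$ is strictly convex, and its derivative tends to infinity as $\theta\uparrow1$. Hence, for large $y$, the solution exists and minimizes $M_V(\theta)e^{-2\theta r}$ over $[0,1)$. Their second-moment argument, combined with the corrected prefactor, gives a polynomial bound.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, and with $\theta=\theta_y^*$,*

$$\frac{\tilde E\big(I(Q>y)\,l^2\big)}{P(Q>y)^2}=O(y^{3/4})\qquad\text{as } y\to\infty .$$

*In particular, the estimator of $P(Q>y)$ is asymptotically logarithmically efficient:*

$$\liminf_{y\to\infty}\frac{\ln\tilde E\big(I(Q>y)\,l^2\big)}{2\ln P(Q>y)}\ge1 .$$

**Proof.** On the event (3), $G+T>0$ and $V\ge2\sqrt{B(G+T)}>2r$. Compare $\theta_y^*$ with $1-1/r$, and use $e^{\theta T}\le1+e^T$ for $0\le\theta\le1$. For large $y$, we obtain on this event

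$$l\le M_V(\theta_y^*)e^{-2\theta_y^*r}\le M_V(1-1/r)\,e^{2-2r}\le e^2(1+c)\,r^{a+1}e^{-2r}.$$

Therefore

$$\tilde E\big(I(Q>y)\,l^2\big)=E\big(I(Q>y)\,l\big)\le e^2(1+c)\,r^{a+1}e^{-2r}P(Q>y).$$

By Theorem 4.1, $P(Q>y)$ has order $r^{a-1/2}e^{-2r}$. The ratio in the first claim is thus $O(r^{3/2})=O(y^{3/4})$. The second claim follows on taking logarithms, since $\ln y$ is negligible compared with $-\ln P(Q>y)\sim2r$. ■

The exponent $3/4$ does not depend on $m$ or the eigenvalues, although the implied constant may. Like the efficiency result of Huang and Shahabuddin (2003), the corollary concerns the quadratic approximation and not the fully revalued portfolio loss.
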